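# A Complexity Dichotomy for Decision Making in Possibilistic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a possibilistic decision tree, weakly monotonic criteria can be optimized by dynamic programming, whereas optimizing a Choquet integral is NP-hard. Fargier, Ben Amor and Guezguez asked which criteria are easy and which are hard. We answer this question for all criteria that respect stochastic dominance, are continuous in the utilities and obey a weak comonotonic sure-thing principle. There are exactly two obstructions to tractability: many opportunities that are all indispensable, and many independent trade-offs between risks. If both are absent at some size, an optimal strategy can be found in polynomial time using only comparisons between lotteries. Otherwise 3SAT has a linear-size, possibly non-uniform, reduction to the problem. For criteria given by an integral, the tractable ones are exactly the finite sums of weakly monotonic criteria, unless NP ⊆ P/poly.

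## 1 Introduction

A decision tree may have exponentially many strategies, so a decision criterion is of practical use only if it can be optimized without enumerating them. Expected utility owes this quality to a monotonicity property, which justifies dynamic programming. The same holds for the qualitative utilities $U_{pes}$, $U_{opt}$ and $PU$ of possibility theory [8, 11, 16].

Fargier, Ben Amor and Guezguez [9] showed that the possibilistic Choquet integrals $Ch_N$ and $Ch_\Pi$ violate weak monotonicity and are NP-hard to optimize (see also [4], and [14] for rank-dependent utility under risk). They asked where the line between easy and hard criteria lies. Later work gave algorithms for particular criteria, such as lexicographic refinements [2], multi-criteria rules [3] and ordinal substitutes for the Hurwicz rule [10]. General results describe when backward induction is correct [13, 20], but a failure of backward induction does not imply hardness. To our knowledge, no complexity classification is known for an axiomatically defined class of possibilistic criteria that goes beyond the monotonic ones.

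This paper gives such a classification. We weaken monotonicity in the way that rank-dependent theories weaken the independence axiom [7, 12]. The resulting *regular* criteria include all the transitive criteria of [9] and a wide range of rank-dependent ones. We prove that each of them either has a polynomial algorithm or encodes 3SAT (Theorem 1). For integral criteria the frontier has a simple form: the tractable ones are the finite sums of weakly monotonic criteria (Theorem 2).

The difficult half is the algorithm, because nothing is known about the criterion beyond three axioms and the absence of two patterns. The key fact is that two irredundant lotteries whose quantile functions cross many times always generate many independent trade-offs. Excluding trade-offs therefore leaves only polynomially many lotteries worth aiming at. This resembles the polynomial bound on the number of maximal independent sets in graphs without a large induced matching [1].

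Section 2 introduces regular criteria and Section 3 recalls decision trees. Section 4 proves the dichotomy, and Section 5 applies it to integral criteria.

## 2 Background

### 2.1 Possibilistic lotteries and their profiles

An *outcome* $\lambda/u$ consists of a possibility degree $\lambda\in(0,1]$ and a utility $u\in[0,1]$. A *lottery* is a finite set of outcomes, at least one of which has degree 1. If a utility occurs several times, only its largest degree counts. We write $L+A$ for $L$ with the outcomes of $A$ added, and $\alpha\wedge L$ for $L$ with its degrees truncated at $\alpha$.

A *criterion* is a real function $V$ on lotteries, to be maximized. It is *weakly monotonic* if
$$V(L)\ge V(L')\ \Rightarrow\ V((\alpha\wedge L)+E)\ge V((\alpha\wedge L')+E) \tag{1}$$
for every $\alpha$ and every finite set $E$ of outcomes such that both arguments are lotteries. This is Equation (19) of [9].

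The *profile* of $L$ is its quantile function on $(0,2)$:
$$p_L(y)=\begin{cases}\min\{u:\ \lambda/u\in L,\ \lambda\ge y\}&\text{if } 0<y\le 1,\\ \max\{u:\ \lambda/u\in L,\ \lambda\ge 2-y\}&\text{if } 1<y<2.\end{cases} \tag{2}$$
It is a nondecreasing step function. Its *lower half*, on $(0,1]$, records the risks of $L$, and its *upper half* records the opportunities. Adding the outcome $\lambda/u$ replaces $p$ by $\min(p,u)$ on $(0,\lambda]$, and by $\max(p,u)$ on the part of the upper half where $y\ge2-\lambda$.

Conversely, take a nondecreasing step function from $(0,2)$ to $[0,1]$, and cut $(0,2)$ into intervals $J$ on which it has a constant value $u_J$. Attach to each $J$ the outcome
$$\lambda_J/u_J,\qquad\text{where }\ \lambda_J=\sup_{y\in J}\min(y,2-y). \tag{3}$$
These outcomes form a lottery with the given profile. Here and below, values at cut points are fixed by left continuity on $(0,1]$ and right continuity on $(1,2)$.

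### 2.2 Regular criteria

A *window* is a rectangle $W=(a,b)\times[c,d]$ inside $(0,2)\times[0,1]$. A *segment* of $W$ is a nondecreasing step function from $(a,b)$ to $[c,d]$. A *context* of $W$ is a nondecreasing step function on the rest of $(0,2)$, with values in $[0,c]$ on the left and in $[d,1]$ on the right. Inserting a segment $\sigma$ into a context $C$ gives a profile $C[\sigma]$.

**Definition 1.** A criterion $V$ is *regular* if it satisfies the following axioms.

- **(D) Dominance.** If $p_L\ge p_{L'}$, then $V(L)\ge V(L')$. We may thus regard $V$ as a function of profiles.
- **(C) Continuity.** For fixed degrees, $V(\langle\lambda_1/u_1,\dots,\lambda_r/u_r\rangle)$ is continuous in $(u_1,\dots,u_r)$.
- **(S) Separability.** For all segments $\sigma,\tau$ and contexts $C,C'$ of a window, $V(C[\sigma])>V(C[\tau])$ implies $V(C'[\sigma])\ge V(C'[\tau])$.

Axiom (D) is stochastic dominance with respect to possibility and necessity together. Axiom (S) is a weak form of the comonotonic sure-thing principle [7]: changing a common part may erase a preference, but cannot reverse it. It weakens monotonicity in the following sense.

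**Proposition 1.** *If $V$ is weakly monotonic, satisfies (C), and $V(\langle1/u\rangle)$ is nondecreasing in $u$, then $V$ is regular.*

*Proof.* By (1) applied to sure lotteries, raising the utility of one outcome never lowers $V$. Suppose $p_L\ge p_{L'}$. By (2):

- for each $\lambda/u\in L$ there is $\lambda'/u'\in L'$ with $\lambda'\ge\lambda$ and $u'\le u$, and we form the couple $(\lambda/u',\lambda/u)$;
- for each $\lambda'/u'\in L'$ there is $\lambda/u\in L$ with $\lambda\ge\lambda'$ and $u\ge u'$, and we form the couple $(\lambda'/u',\lambda'/u)$.

The left members of these couples make up $L'$ and the right members make up $L$. Raising the utilities one at a time proves (D).

Now fix a window. The largest degree $\alpha$ that (3) attaches to a segment $\sigma$ does not depend on $\sigma$. Let $L_\sigma$ consist of the outcomes attached to $\sigma$, with the degrees equal to $\alpha$ raised to 1. Then $C[\sigma]$ is the profile of $(\alpha\wedge L_\sigma)+E_C$, where $E_C$ depends only on $C$. If $V(L_\sigma)\ge V(L_\tau)$, then (1) makes $\sigma$ at least as good as $\tau$ in every context. This proves (S). ∎

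### 2.3 Integral criteria ($U_{pes}, U_{opt}, PU, Ch_N, Ch_\Pi$)

Let $\nu$ be a finite Borel measure on $(0,2)\times[0,1]$ that gives no mass to any line $u=\text{constant}$. Following Segal's measure representation [18], we call
$$V_\nu(L)=\nu\{(y,u):\ u<p_L(y)\} \tag{4}$$
an *integral criterion*. It is regular. Axiom (D) is clear, (C) follows by dominated convergence, and (S) holds because $V_\nu(C[\sigma])$ is the sum of a term in $C$ and a term in $\sigma$. The usual criteria arise as follows.

- $Ch_N$ and $Ch_\Pi$ come from Lebesgue measure on the lower and the upper half, respectively.
- $U_{pes}=\min\max(1-\lambda,u)$ comes from the measure $dy$ on the line $u=1-y$.
- $U_{opt}=\max\min(\lambda,u)$ comes from $dy$ on the line $u=2-y$.
- $PU$ comes from $dy/2$ on the line $u=1-y/2$, when the binary utility $\langle\overline u,\underline u\rangle$ is coded as $(1+\overline u-\underline u)/2$.

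Replacing the sum by a maximum gives further regular criteria, of the form $\sup_y h(y)p_L(y)$ with $h\ge0$ bounded. One of them is $\max_{\lambda/u\in L}\lambda u$, which is order of magnitude expected utility (OMEU) on an exponential scale.

## 3 Possibilistic decision trees

We use the model of [9]. The children of a decision node are chance nodes, which represent its actions. The edges leaving a chance node carry possibility degrees with maximum 1, and lead to decision nodes or to leaves. Edges of degree 0 are discarded. The size $n$ of the tree is its number of edges.

Each leaf determines an outcome $\lambda/u$, where $u$ is its utility and $\lambda$ is the least degree on its path. A strategy $\delta$ picks an action at every decision node that it reaches. Its reduced lottery $L_\delta$ consists of the outcomes of the leaves that it reaches.

[DT-OPT-$V$]
INSTANCE: A possibilistic decision tree.
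OUTPUT: A strategy $\delta$ maximizing $V(L_\delta)$.

A *scale* consists of a finite set $\Lambda$ of degrees, containing 1, and a finite set $U$ of utilities. Its size is $m=|\Lambda|+|U|$. The outcomes of the leaves of a tree define a scale of size $O(n)$. The points $\lambda$ and $2-\lambda$, for $\lambda\in\Lambda$, cut $(0,2)$ into *elementary intervals*. A *grid profile* is a profile that is constant on these intervals and has values in $U$. By (3), grid profiles are exactly the profiles of the lotteries on the scale.

**Proposition 2.** *Given a profile $p$ with fewer than $k$ jumps in $(1,2)$, one can find a strategy whose profile is at least $p$, or report that none exists, in time $4^k\,\mathrm{poly}(n)$.*

*Proof.* By (2), a strategy qualifies exactly when two conditions hold:

(a) every leaf $\lambda/u$ that it reaches has $u\ge p(\lambda)$;

(b) for each step of the upper half of $p$, starting at $y$ with value $v$, it reaches a leaf with $\lambda\ge2-y$ and $u\ge v$.

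Condition (b) consists of at most $k$ demands. At each node, compute the family of sets of demands that can be met by a sub-strategy respecting (a). This is immediate at a leaf. At a decision node, take the union of the children's families. At a chance node, take all unions of one set from each child, adding the children one at a time. ∎

Theorem 1 below uses only the outcomes of the leaves, and its hard instances have at most one degree below 1 on each path. It therefore also holds when degrees are multiplied along paths, as they are for OMEU.

## 4 On the frontier of tractability in possibilistic decision trees

**Definition 2.** An *obstruction of order $k$* for $V$ is one of the following.

- A *$k$-cover* is a utility $w$ and a set $Q$ of $k$ outcomes such that $V(\langle1/w\rangle+A)<V(\langle1/w\rangle+Q)$ for every proper subset $A$ of $Q$.
- A *$k$-trade-off* is a lottery $B$ with at most $3k+1$ outcomes, $k$ disjoint pairs of outcomes and a level $t$ with the following property. For every set $A$ of these $2k$ outcomes that meets all the pairs, $V(B+A)=t$ if $|A|=k$, and $V(B+A)<t$ if $|A|>k$.

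The criterion $V$ is *wild* if it has an obstruction of every order $k\ge1$, and *tame* otherwise.

**Theorem 1.** *Let $V$ be regular.*

*(i) If $V$ has no obstruction of order $k$, then DT-OPT-$V$ can be solved in $n^{O(k^2)}$ steps. The algorithm depends only on $k$, and accesses $V$ only by comparing lotteries on the scale of the tree.*

*(ii) If $V$ is wild, then for every $k$ there is a scale $\Sigma_k$ of size $O(k)$ with the following property. Every 3-CNF formula with $k$ variables and $k$ clauses can be turned into a tree of size $O(k)$, labelled from $\Sigma_k$, whose optimal strategies exhibit a satisfying assignment if there is one. The construction takes polynomial time once an obstruction of order $k$ is given.*

Thus a tame criterion gives a polynomial problem whenever lotteries can be compared in polynomial time. A wild criterion gives an NP-hard problem whenever its obstructions can be written down in time polynomial in $k$.

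An arbitrary criterion need not be computable. To obtain an equivalence with no such proviso, we allow the scale to be preprocessed, in the spirit of [6]. Call $V$ *tractable* if there is a polynomial $P$ such that, for every scale of size $m$ and every $n$, some Boolean circuit of size $P(m+n)$ solves DT-OPT-$V$ on the trees of size $n$ whose labels are given as indices into that scale.

**Corollary 1.** *Unless NP ⊆ P/poly, a regular criterion is tractable if and only if it is tame.*

### 4.1 Wild criteria

*Proof of Theorem 1(ii).* Let $\Sigma_k$ consist of the degrees and utilities of an obstruction of order $k$. In both constructions the root has a single action. This action leads with degree 1 to one decision node for each variable, whose two actions are the truth values.

For a cover, identify the clauses with the outcomes of $Q$. A truth value leads to the leaf $1/w$ and to the outcomes of the clauses that it satisfies. A strategy is then an assignment, and its lottery is $\langle1/w\rangle+A$, where $A$ is the set of satisfied clauses. If the formula is satisfiable, the optimal strategies are those with $A=Q$.

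For a trade-off, identify the $i$-th pair with the two literals of the $i$-th variable, and fix an outcome $1/w$ of $B$. The action of the root now also leads to the outcomes of $B$, and with degree 1 to one decision node for each clause. The actions of a clause node are its literals. At any node, choosing a literal leads to $1/w$ and to the outcome of that literal.

The lottery of a strategy is $B+A$, where $A$ is the set of chosen literals, and $A$ meets every pair. We have $|A|=k$ exactly when all the literals chosen for the clauses agree with the assignment. If such strategies exist, they are the optimal ones. ∎

### 4.2 Tame criteria: structure

Let $V$ be regular. For segments of a window, write $\sigma\succeq\tau$ if $V(C[\sigma])\ge V(C[\tau])$ in every context. This relation is transitive, it is complete by (S), and it extends the pointwise order by (D). If $\sigma\sim\tau$, that is $\sigma\succeq\tau\succeq\sigma$, then one may replace the other in any context without changing the value.

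**Lemma 1.** *Let $\sigma_t$, for $t\in[t_0,t_1]$, be segments with fixed cut points and values continuous in $t$. If $\sigma_{t_0}\preceq\tau\preceq\sigma_{t_1}$, then $\sigma_t\sim\tau$ for some $t$. In particular, every segment is equivalent to a constant segment.*

*Proof.* The sets $\{t:\sigma_t\succeq\tau\}$ and $\{t:\sigma_t\preceq\tau\}$ are closed by (C) and (3). They are nonempty and cover an interval, so they meet. For the last claim, let $\sigma_t$ be the constant $t\in[c,d]$. ∎

We call such a constant a *certainty equivalent* of the segment.

Fix a scale. A grid profile $p$ is *irredundant* if every other grid profile below $p$ has a smaller value. Every grid profile lies above an irredundant one of the same value.

**Lemma 2.** *If $V$ has no $k$-cover, an irredundant profile has fewer than $k$ jumps in $(1,2)$.*

*Proof.* Suppose that an irredundant $p$ has at least $k$ such jumps, the last $k$ being at $y_1<\dots<y_k$. Let $v_i$ be the value after $y_i$, and $v_0$ the value just before $y_1$. Let $p_i$ be $p$ with the step $v_i$ lowered to $v_{i-1}$. Then $V(p_i)<V(p)$.

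The profiles $p,p_1,\dots,p_k$ share their segment in the window $(0,y_1)\times[0,v_0]$. Replace it in all of them by a certainty equivalent $w$, which changes none of their values. Now $p$ is the profile of $\langle1/w\rangle+Q$, where $Q=\{(2-y_i)/v_i:1\le i\le k\}$. Any subset of $Q$ that omits the $i$-th outcome gives a profile at most $p_i$. Hence $w$ and $Q$ form a $k$-cover. ∎

The lower half of an irredundant profile may have many jumps even for a tame criterion, so there we bound crossings instead. A grid profile is *lower-tight* if every other grid profile obtained by lowering its lower half has a smaller value. It is *upper-tight* if every other grid profile obtained by raising its lower half has a larger value. Two profiles *alternate $r$ times* if their difference has alternating nonzero signs at some points $y_1<\dots<y_r$ of $(0,1)$.

**Lemma 3.** *If two grid profiles are both lower-tight, or both upper-tight, and alternate $8k+3$ times, then $V$ has a $k$-trade-off.*

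*Proof.* Call the profiles $p$ and $q$, and put $s=8k+2$.

*Step 1: reduction to vectors.* Cut $(0,1)$ at grid points $0=y_0<y_1<\cdots$ into at least $s+1$ intervals, so that $p\ge q$ and $p\le q$ hold alternately on them and $p\ne q$ on each. Note that $y_s<1$.

At $y_j$, the profile that is higher on the left is lower on the right. So if $c_j$ is the value of $\max(p,q)$ just before $y_j$, both profiles are at least $c_j$ after $y_j$. With $c_0=0$, both profiles therefore restrict to segments of the windows
$$W_j=(y_{j-1},y_j)\times[c_{j-1},c_j]\quad(1\le j\le s),\qquad W_{s+1}=(y_s,2)\times[c_s,1].$$

Let $f(x_1,\dots,x_{s+1})$ be the value of the profile equal to the constant $x_j$ in $W_j$. The value of any concatenation of segments of these windows is $f$ applied to their certainty equivalents. Let $x$ and $z$ be vectors of certainty equivalents for $p$ and $q$.

A run of consecutive coordinates spans a larger window, so subvectors on a run are compared by $\succeq$. Group the first $s$ coordinates into the $4k+1$ *blocks* $\{1,2\},\{3,4\},\dots$.

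Suppose that each coordinate of a block is given a low and a high value, denoted by 0 and 1. Call the block a *switch* of $x$ if its states satisfy $10\sim01$ and $x$ is in one of these two states. Exchanging these states never changes $f$, whatever the other coordinates are. The next two steps establish the following, possibly for a modified $x$.

(∗) *The vector $x$ has $k$ switches such that putting any one of them in state $00$ strictly decreases $f(x)$.*

*Step 2: the lower-tight case.* Exchanging $p$ and $q$ if necessary, we have $z\succeq x$ on at least $2k+1$ blocks. In such a block, let $i$ be the coordinate where $q\le p$, and $j$ the other one.

Replacing $p$ by $q$ in $W_i$ gives a grid profile of smaller value. So replacing $x_i$ by $z_i$ strictly decreases $f(x)$. Hence $z_i<x_i$ and, on the block,
$$(z_i,x_j)\prec(x_i,x_j)\preceq(z_i,z_j).$$
By (D), $z_j>x_j$. Lemma 1 gives $v\in(x_j,z_j]$ with $(z_i,v)\sim(x_i,x_j)$. Take $z_i,x_i$ as the low and high values of coordinate $i$, and $x_j,v$ as those of coordinate $j$. The block is then a switch as required in (∗).

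*Step 3: the upper-tight case.* The same argument with all inequalities reversed gives $2k+1$ switches of $x$, such that putting any one of them in state $11$ strictly increases $t=f(x)$.

Take two of these switches, and write $f(\cdot,\cdot)$ for the value as a function of their states, from left to right, with the other coordinates as in $x$. We claim that
$$f(11,00)\le t\quad\text{or}\quad f(00,11)\le t. \tag{5}$$
Consider the run from the second coordinate of the left switch to the first coordinate of the right switch. Let $\sigma$ be high at the start of this run and low at its end. Let $\tau$ be low at the start and high at the end. Both agree with $x$ in between. If $f(11,00)>t=f(10,10)$, then $\sigma$ beats $\tau$ in one context. Axiom (S) then gives $t=f(01,01)\ge f(00,11)$, which proves (5).

Draw an arc from switch $K$ to switch $K'$ if the value is at most $t$ when $K$ is in state $11$ and $K'$ in state $00$. By (5), any two of the $2k+1$ switches are joined by an arc. So some $K$ has $k$ outgoing arcs. Modify $x$ by putting $K$ in state $11$. Its value now exceeds $t$, and the heads of these $k$ arcs satisfy (∗).

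*Step 4: the trade-off.* The coordinates outside the $k$ switches of (∗) form at most $k+1$ runs. Replace each run by a single certainty equivalent. Put all $k$ switches in state $11$, and let $B$ be the lottery attached to this profile by (3). It has at most $3k+1$ outcomes.

For a coordinate $j$ of a switch, with low value $\ell_j$, take the outcome $y_j/\ell_j$. Since $c_{j-1}\le\ell_j\le c_j$, adding this outcome makes coordinate $j$ low and changes nothing else. Pair the two outcomes of each switch, and let $A$ meet every pair.

If $|A|=k$, every switch of $B+A$ is in state $10$ or $01$, so the value is $f(x)$. If $|A|>k$, some switch is in state $00$. By (D), the value is at most the one obtained when this switch is in state $00$ and the others are in states $10$ or $01$. By (∗), that value is less than $f(x)$. ∎

We now turn crossings into a count. A family of sets *shatters* a set $Y$ if every subset of $Y$ is the trace on $Y$ of a member. By the Sauer–Shelah lemma [17, 19], a family of subsets of $X$ that shatters no set of size $d$ has at most $(|X|+1)^{d-1}$ members.

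A *cell* is a couple $(I,u)$, where $I$ is an elementary interval of $(0,1)$ and $u\in U\setminus\{\min U\}$. We identify the lower half of a grid profile $p$ with the set of cells satisfying $u\le p(I)$. These sets are the ideals (down-sets) of a partial order, in which a cell decreases when $I$ moves right or $u$ decreases.

**Lemma 4.** *Suppose that $V$ has no obstruction of order $k$. The lower halves of the lower-tight profiles shatter no set of $8k+3$ cells, and there are $m^{O(k)}$ of them. The same holds for upper-tight profiles. Moreover, there are $m^{O(k)}$ irredundant profiles, and $V$ takes $m^{O(k)}$ values on the scale.*

*Proof.* The cells of a shattered set lie in distinct elementary intervals. Number them from left to right. A lower half whose trace is the odd cells and one whose trace is the even cells alternate at all of them. Lemma 3 and the Sauer–Shelah lemma give the claims on tight profiles.

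An irredundant profile is lower-tight, and by Lemma 2 its upper half is one of $m^{O(k)}$ possibilities. Finally, every value taken on the scale is taken by an irredundant profile. ∎

### 4.3 Tame criteria: the algorithm

It remains to find the relevant profiles using comparisons alone. The next lemma adapts to ideals the trace argument of Mary [15], together with the joint generation of minimal true and maximal false points [5].

**Lemma 5.** *Let $\mathcal A$ be an upward closed family of ideals of a finite poset $X$, given by a membership test. Suppose that its minimal members shatter no set of size $d$, and that there are $N$ maximal ideals outside $\mathcal A$. Then the minimal members can be listed in $(|X|+N+2)^{O(d)}$ steps.*

*Proof.* Maintain a list $\mathcal F$ of minimal members and a list $\mathcal G$ of maximal non-members, both initially empty. An ideal is *free* if it is contained in no member of $\mathcal G$. It is *new* if it is free and contains no member of $\mathcal F$. Given a new ideal, we can extend one of the lists: shrink it greedily if it belongs to $\mathcal A$, and enlarge it greedily otherwise. This happens at most $(|X|+1)^{d}+N$ times.

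We look for a new ideal among two kinds of candidates.

1. The sets $T\subseteq X$ whose trace on every $Y$ with $|Y|\le d$ is the trace of a member of $\mathcal F$. Generate them by adding the elements of $X$ one at a time, checking the sets $Y$ among the elements seen so far. Each intermediate family shatters no set of size $d$, so it has at most $(|X|+1)^d$ members.
2. For each set $O$ of at most $d$ elements, and each choice of at most $d$ couples $(e,G)\in X\times\mathcal G$, take the largest ideal that avoids $O$ and is contained in every $G\cup\{e\}$. If it is free, shrink it greedily to a minimal free ideal.

We claim that some candidate is new whenever a minimal member is missing from $\mathcal F$. The missing member is new, so a minimal free ideal $T$ inside it is also new. If $T$ is of the first kind, we are done.

Otherwise, there is $Y$ with $|Y|\le d$ such that $T\cap Y$ is not the trace of any member of $\mathcal F$. Put $O=Y\setminus T$. For each $a\in T\cap Y$, choose a maximal element $e\ge a$ of $T$. By minimality of $T$, we can also choose $G\in\mathcal G$ containing $T\setminus\{e\}$.

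The ideal built from these choices contains $T$, so it is free and yields a candidate $T'$. This candidate avoids $O$. It contains each chosen $e$, since it would otherwise lie in the corresponding $G$. Hence $T'\cap Y=T\cap Y$, and $T'\notin\mathcal F$. The members of $\mathcal F$ are free and $T'$ is minimal among free ideals, so $T'$ contains none of them. Thus $T'$ is new.

When no candidate is new, $\mathcal F$ is therefore complete. The number of candidates in each round is $(|X|+N+2)^{O(d)}$. ∎

**Algorithm 1:** Optimization of a criterion with no obstruction of order $k$

```
δ ← any strategy
repeat
    foreach grid upper half o with fewer than k jumps do
        list the minimal lower halves p such that
            (p,o) is a grid profile and V(p,o) > V(L_δ)     % Lemma 5
        foreach listed p do
            if some strategy δ' has profile ≥ (p,o) then    % Proposition 2
                δ ← δ' and start a new pass
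until a pass leaves δ unchanged
return δ
```

*Proof of Theorem 1(i).* Fix $o$ and $\delta$. Let $X$ consist of the cells whose utility is at most the first value of $o$, and let $\mathcal A=\{p:V(p,o)>V(L_\delta)\}$. This family is upward closed by (D). Its minimal members give lower-tight profiles, and its maximal non-members give upper-tight profiles. By Lemma 4, Lemma 5 applies with $d=8k+3$ and $N=m^{O(k)}$. Each pass thus takes $n^{O(k^2)}$ steps.

By (D), each change strictly improves $\delta$. Lemma 4 then bounds the number of passes by $m^{O(k)}$.

Finally, suppose that some strategy $\delta^*$ is better than $\delta$. Its profile lies above an irredundant profile $(p',o)$ of the same value. By Lemma 2 the algorithm considers $o$, and it lists some $p\le p'$. The test for $(p,o)$ succeeds, as $\delta^*$ shows. So the algorithm stops only at an optimal strategy. ∎

*Proof of Corollary 1.* Let $V$ be tame. Build into the circuit the $m^{O(k)}$ irredundant profiles of the scale, sorted by decreasing value. Test them by Proposition 2, and return a strategy for the first one that can be attained. This strategy is optimal, because an optimal strategy attains an irredundant profile of the same value.

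Let $V$ be wild and tractable. Any 3-CNF formula can be padded to have as many variables as clauses. Theorem 1(ii) then gives circuits of polynomial size for 3SAT. ∎

## 5 Application to integral criteria

We first relate obstructions to weak monotonicity.

**Proposition 3.** *If $V$ is any function of $r$ weakly monotonic criteria $V_1,\dots,V_r$, then $V$ has no obstruction of order $2r+1$.*

*Proof.* Fix a lottery $B$ and a finite set $R$ of outcomes. Suppose that $A\subseteq R$ contains, for each $i$, outcomes $a_i^+$ and $a_i^-$ that maximize and minimize $V_i(B+a)$ over $a\in R$. Applying (1) with $\alpha=1$ and $E=A$ gives
$$V_i(B+A)\ \ge\ V_i(B+A+a)\ \ge\ V_i(B+A)\qquad\text{for all }a\in R.$$
Adding the outcomes of $R$ one at a time, we get $V(B+A)=V(B+R)$. Such a set $A$ can be chosen with at most $2r$ elements, which excludes a $(2r+1)$-cover.

For a $(2r+1)$-trade-off, start with the set $R$ of all its paired outcomes. Choose the $2r$ extremal outcomes in turn, each within the current $R$, and after each choice delete the partner of the chosen outcome from $R$. A chosen outcome is never deleted, so it remains extremal.

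The final $R$ meets every pair and contains at least one whole pair. Any $A\subseteq R$ with exactly one outcome from each pair contains all the chosen outcomes. Then $V(B+A)=V(B+R)$, contradicting Definition 2. ∎

Call a sequence of points $(y,u)$ *ascending* if both coordinates strictly increase along it.

**Theorem 2.** *For an integral criterion $V_\nu$, the following are equivalent:*

*(a) $V_\nu$ is tame;*

*(b) the ascending sequences in the support of $\nu$ have bounded length;*

*(c) $V_\nu$ is a finite sum of weakly monotonic criteria.*

*Proof.* Proposition 3 shows that (c) implies (a).

*(b) implies (c).* For a point $\xi$ of the support $S$, let $h(\xi)$ be the greatest length of an ascending sequence in $S$ ending at $\xi$. The sets $\{h\ge j\}$ are open in $S$. Hence the sets $S_j=\{h=j\}$ form a finite Borel partition of $S$. If $\nu_j$ is the restriction of $\nu$ to $S_j$, then $V_\nu=\sum_jV_{\nu_j}$. We show that each term is weakly monotonic.

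No two points of $S_j$ are ascending. So any two can be named $(y,u)$ and $(y',u')$ with $y\ge y'$ and $u\le u'$, and a profile that passes above the second passes above the first. The sets
$$D_L=\{(y,u)\in S_j:\ u<p_L(y)\}$$
are therefore nested. Thus $V_{\nu_j}(L)\ge V_{\nu_j}(L')$ implies that $D_{L'}\subseteq D_L$ up to a $\nu$-null set.

By (2), for fixed $y$, $\alpha$ and $E$, the value $p_{(\alpha\wedge L)+E}(y)$ is either independent of $L$, or the minimum or maximum of $p_L(y)$ and a constant. The inclusion is therefore preserved by $L\mapsto(\alpha\wedge L)+E$, which proves (1).

*(a) implies (b).* Suppose that (b) fails, and fix $k$. An ascending sequence of $3k$ points of $S$ has either $k$ points with $y>1$ or $2k$ points with $y<1$. Surround these points by boxes $R_j=(a_j,b_j)\times[c_j,d_j]$ of positive measure, lying strictly within the same half, with $b_j<a_{j+1}$ and $d_j<c_{j+1}$.

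In the first case, take $w=0$ and $Q=\{(2-a_j)/d_j:1\le j\le k\}$. Omitting the $j$-th outcome loses the mass of $R_j$, so this is a $k$-cover.

In the second case, take $B=\langle b_1/d_1,\dots,b_{2k}/d_{2k},1/1\rangle$ and $b_0=0$. For $x\in[c_j,d_j]$, adding $b_j/x$ removes the mass of $(b_{j-1},b_j]\times[x,d_j)$. This mass varies continuously with $x$, from at least $\nu(R_j)$ down to 0. Choose $x_j$ so that it equals $\varepsilon=\min_i\nu(R_i)$. The removed sets are disjoint, so
$$V_\nu(B+A)=V_\nu(B)-\varepsilon|A|$$
for every set $A$ of the outcomes $b_j/x_j$. Any pairing of these outcomes is a $k$-trade-off. Hence $V_\nu$ is wild. ∎

For $Ch_N$ and $Ch_\Pi$, these obstructions can be taken on an evenly spaced rational grid, which recovers the NP-hardness proved in [9]. More generally, take for $\nu$ the product of a finite measure $\mu$ on $(0,2)$ with Lebesgue measure. This classifies every reweighting of the Choquet integrals by a measure.

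**Corollary 2.** *The rank-dependent criterion $\int p_L\,d\mu$ is tame if and only if $\mu$ has finite support.*

Weak monotonicity itself is not necessary for tractability.

**Counter Example 1.** The Hurwicz-like criterion $(U_{pes}+U_{opt})/2$ is tame by Theorem 2. It gives $0.6$ to $\langle1/0.6\rangle$ and $0.5$ to $\langle1/0,1/1\rangle$. After the outcome $1/0$ is added to both, the values are $0.3$ and $0.5$, which violates (1).

Outside the integral class, a tame criterion need not be built from finitely many monotonic ones at all.

**Counter Example 2.** Consider the regular criterion
$$Sh_N(L)=\sup_{0<y<1}(1-y)\,p_L(y)=\max_u\ u\cdot N(L\ge u),$$
the Shilkret integral with respect to necessity. Adding outcomes never increases it, so it has no cover.

Suppose that it has a 2-trade-off. Choose $t'<t$ larger than $Sh_N(B+A)$ for every set $A$ of three of the paired outcomes. Each of the four sets $A$ with one outcome per pair has a witness $y$ with $(1-y)p_{B+A}(y)>t'$. An outcome $\lambda/u$ destroys the witnesses in the interval $\{y\le\lambda:(1-y)u\le t'\}$, and the witness of $A$ is destroyed by exactly the two outcomes outside $A$. Four intervals thus cut out four different couples from four points on a line. This is impossible, since only three couples are consecutive. So $Sh_N$ is tame.

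Now take a profile that starts at 0 and has $k$ jumps, with upper corners on the curve $(1-y)u=1/2$. Take $k$ outcomes, each of which slightly postpones one jump. Adding all of them lowers $Sh_N$, whereas adding a proper subset does not. As $k$ is arbitrary, the first part of the proof of Proposition 3 shows that $Sh_N$ is not a function of finitely many weakly monotonic criteria.

## 6 Conclusion

For regular criteria, covers and trade-offs are the only sources of hardness in possibilistic decision trees. For integral criteria, weak monotonicity accounts for every tractable case once finite sums are allowed. Table 1 collects the results.

Table 1: Tractability of DT-OPT-$V$, assuming NP ⊄ P/poly.

| Class of criteria | Tractable exactly when |
|---|---|
| Regular | for some $k$, there is no $k$-cover and no $k$-trade-off |
| Integral, $V_\nu$ | $V_\nu$ is a finite sum of weakly monotonic criteria |
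| Rank-dependent, $\int p_L\,d\mu$ | $\mu$ has finite support |

The general hardness statement is non-uniform, because the axioms do not control how many digits an obstruction needs. The classification does not cover intransitive rules such as likely dominance, or criteria that violate (D), (C) or (S). Two natural questions remain: whether the exponent $O(k^2)$ can be reduced to $O(k)$, and what the frontier becomes in possibilistic influence diagrams.
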